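\documentclass{article}

\usepackage{amsmath, amsthm, amssymb, hyperref}

\title{Entangling separable formulae: \\ approximate model checking in XPL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diam}[1]{\langle #1 \rangle}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\df}{\mathit{df}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\begin{document}

\maketitle

\begin{abstract}
The probabilistic logic XPL has a model checking procedure for separable formulae, but a Boolean combination of separable formulae may be entangled. We ask whether the value of such a combination on a finite system can still be approximated. We show that it can, to any precision, when each component is purely conjunctive or purely disjunctive, uses one kind of fixed point, and has no nested probabilistic quantifiers. In particular, one can approximate the optimal probability of any Boolean combination of reachability and extinction objectives in an ordered branching Markov decision process, as well as the convex hull of the achievable probability vectors. For several targets, only qualitative algorithms were known. For separable formulae in general, the answer is negative: we give two fixed separable formulae whose conjunction has a value that no algorithm approximates within $0.02$.
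\end{abstract}

\section{Introduction}
Probabilistic systems that branch, such as recursive programs and populations, generate random trees. The logic GPL~\cite{gpl} specifies properties of these trees in the modal $\mu$-calculus. Its extension XPL, due to Gorlin and Ramakrishnan~\cite{xpl}, adds a scheduler, which resolves internal nondeterminism while seeing only the branch on which it acts. The \emph{value} of a formula is the supremum of its probability over all schedulers.

Values are not computable in general, since XPL encodes termination of multi-exit Recursive Markov Decision Processes (RMDPs)~\cite{rmdp}. Gorlin and Ramakrishnan therefore single out the \emph{separable} formulae, in which different obligations are sent to different branches. They note that purely conjunctive and purely disjunctive formulae are always separable, and that these formulae lie behind the efficiently solvable problems on branching systems. Separability is not preserved by Boolean connectives, however. Even the requirement to reach two targets is \emph{entangled}: the scheduler must trade one target against the other without knowing what happens in the other branches.

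In the encoding of multi-exit RMDPs, the entangled connective lies inside the recursion. In this paper, we ask what happens when it lies outside. \emph{If separable formulae are entangled only after their fixed points have been formed, can the value still be approximated?}

\medskip
\noindent
\textbf{Contributions and Significance:}\quad
We consider finite systems with rational probabilities, and formulae without nested probabilistic quantifiers. Call a formula \emph{pure} if it is conjunctive or disjunctive and uses only one kind of fixed point. Our main result is that the value of every Boolean combination of pure formulae can be computed to any precision, along with a nearly optimal finite-memory scheduler (Theorem~\ref{thm:main}, Sect.~\ref{sec:modchk}). We make no assumption of termination or subcriticality. The result is one of computability, and we give no complexity bound.

Etessami and Martinov~\cite{obmdp} gave qualitative algorithms for multi-target reachability in ordered Branching MDPs, and left all quantitative questions open. Our theorem answers the approximation question for the optimal probability of any Boolean combination of targets, and for the convex hull of the tradeoff set. It also covers extinction objectives (see Sect.~\ref{sec:appl}).

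Purity cannot be weakened to separability. We give two fixed separable formulae, with one fixed point each, whose conjunction has an inapproximable value (Theorem~\ref{thm:hard}, Sect.~\ref{sec:hard}). Thus a single entangled connective outside all recursion can make the value uncomputable. Related work is discussed in Sect.~\ref{sec:concl}.

%---------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
We recall the part of XPL that we need, and then introduce the systems on which our algorithm works.

\subsection{Transition Systems and XPL}
A \emph{probabilistic labeled transition system} (PLTS) $L$ has finitely many states, labeled by sets of propositions, and finitely many actions. For each state and action, it has a finite set of rational distributions over states. The action is \emph{present} if this set is nonempty. A \emph{scheduler} selects one distribution for each finite path and each action present at its end. This yields a random tree, the \emph{outcome}, in which each node has one child for each action present. The children are drawn independently.

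\emph{Fuzzy formulae} are the guarded, alternation-free formulae given by
\[
\psi ::= \phi \mid X \mid \psi\land\psi \mid \psi\lor\psi \mid \diam{a}\psi \mid [a]\psi \mid \mu X.\psi \mid \nu X.\psi ,
\]
with the usual semantics on outcomes. Throughout, $\phi$ is propositional. Exchanging every operator with its dual gives the negation $\kw{neg}(\psi)$. For closed $\psi$, the value $\kw{Pr}_{L,s}(\psi)$ is the supremum, over schedulers, of the probability that the outcome from $s$ satisfies $\psi$.

Since a node has at most one $a$-child, both modalities distribute over both connectives. To test \emph{separability}~\cite{xpl}, one unfolds the outer fixed points, deletes the non-probabilistic parts, and merges modalities by distributivity. The two sides of each outer connective must then be guarded by disjoint sets of actions, and the subformulae must pass the same test.

\subsection{Branching Systems}
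\begin{definition}[Branching system]
A \emph{branching system} has $n$ \emph{types}. A \emph{choice} type has a nonempty set of successors. A \emph{random} type $s$ has successors $t$ with positive rational probabilities $p_{st}$ summing to $1$. A \emph{binary} type has an ordered pair of successors. A \emph{strategy} selects the successor at each choice node, given the path to that node.
\end{definition}

A strategy and an initial type generate a random infinite tree, in which binary nodes have two children and the other nodes have one. For a set $B$ of types, let $E_B$ be the event that infinitely many nodes have a type in $B$. If $B$ is closed under successors, it is a \emph{target set}, and $E_B$ says that $B$ is reached. If $B$ is closed under predecessors, it is a \emph{survival set}, and $E_B$ says that some infinite path stays in $B$.

Fix \emph{basic sets} $B_1,\dots,B_k$ of these two kinds, and a list of $d$ unions of basic sets, called \emph{coordinates}. A strategy gives a vector in $[0,1]^d$, consisting of the probabilities of the corresponding events. Let $K_s$ be the closed convex hull of these vectors for the initial type $s$.

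Arithmetic on vectors is coordinatewise. We write $x\oplus y=x+y-xy$ and $|x|=\sum_j|x_j|$, and measure distances in this norm. Different subtrees are independent and may use different strategies. Hence, for choice, random and binary types respectively,
\begin{equation}\label{eqn:K}
K_s=\conv\bigcup_t K_t,\qquad K_s=\sum_t p_{st}K_t,\qquad K_s=\conv(K_t\oplus K_u).
\end{equation}
We freely use the decidability of the first-order theory of the reals~\cite{tarski}.

%---------------------------------------------------------------------
\section{Pure Combinations}\label{sec:pure}
\subsection{Syntax and Normal Form}
\begin{definition}[Pure combination]
A formula is \emph{disjunctive} if each of its conjunctions has a propositional conjunct, and \emph{conjunctive} if its negation is disjunctive. A closed formula is \emph{pure} if it is disjunctive or conjunctive, and does not contain both $\mu$ and $\nu$. A \emph{pure combination} is built from pure formulae using $\land$, $\lor$, $\diam{a}$ and $[a]$.
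\end{definition}

\begin{example}[An entangled pure combination]
Let $\psi_i=\mu X.A_i\lor\diam{a}X\lor\diam{b}X$. The pure combination
\[
\psi_1\land\psi_2\land\kw{neg}(\psi_3)\land\mu X.([a]X\land[b]X)
\]
says that the outcome contains $A_1$ and $A_2$, avoids $A_3$, and is finite. Already $\psi_1\land\psi_2$ is not separable.
\end{example}

\begin{lemma}[Normal form]\label{lem:nf}
Given $L$, a state $s_0$ and a pure combination $\psi$, one can compute a branching system with basic sets and coordinates, a type $s$, and an integer affine function $f$, such that $\kw{Pr}_{L,s_0}(\psi)=\max_{q\in K_s}f(q)$.
\end{lemma}
\begin{proof}
By distributivity, $\psi$ is a Boolean combination of pure disjunctive formulae. For each of them, say $\chi$, attach a set of pending formulae to every node of the outcome, starting with $\{\chi\}$. At a node, close this set by unfolding fixed points, taking both disjuncts, and passing from $\phi\land\chi'$ to $\chi'$ when $\phi$ holds. The node \emph{succeeds} if the closure contains a true $\phi$, or some $[a]\chi'$ with $a$ absent. Its $a$-child receives every $\chi'$ for which $\diam{a}\chi'$ or $[a]\chi'$ is in the closure.

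If $\chi$ has no $\nu$, it holds exactly when some node succeeds. Otherwise, by K\"onig's lemma, it holds exactly when some node succeeds or infinitely many nodes have pending formulae.

Record in each state the pending sets and, for each $\chi$, whether an ancestor has succeeded. Replace each step by a tree of binary types that separates the actions, then a choice type, then a random type. Send states without actions to a self-loop that keeps the success flags and has nothing pending. Schedulers now correspond to strategies. Success flags define target sets, and nonempty pending sets define survival sets. Take all their unions as coordinates. Inclusion--exclusion gives $f$.
\end{proof}

\subsection{Plans}
\begin{definition}[Plan]
A \emph{plan} is a finite tree of typed nodes. An inner choice node has one child, of a successor type. An inner random or binary node has one child for each successor. Each leaf $w$ of type $t$ carries a vector $q(w)\in K_t$. Vectors propagate upwards by copying, averaging and $\oplus$, respectively. The \emph{value} of the plan is $q(\rt)$.
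\end{definition}

By (\ref{eqn:K}), every node $v$ of type $t$ has $q(v)\in K_t$. Below, $w$ ranges over leaves, and $b$ over inner binary nodes, with children $b0$ and $b1$. We use the following quantities.
\begin{itemize}
\item The \emph{size} of $v$ is $|v|=|q(v)|$. Its \emph{weight} $\pi(v)$ is the product of the probabilities on the path to $v$.
\item The \emph{mass} of a set $V$ of nodes is $\sum_{v\in V}\pi(v)|v|$. The mass of the leaves is $M$.
\item The \emph{overlap} at $b$ is $\omega(b)=|b0|\,|b1|$. We let $\Omega=\sum_b\pi(b)\omega(b)$ and $W=M+\Omega$.
\item The \emph{load} $c(v)$ is the sum of the vectors $q(u)$, over the nodes $u$ that branch off the path to $v$ at binary nodes.
\item The \emph{linearized value} of $v$ is $m(v)=\sum_{w}\pi(w)q(w)/\pi(v)$, over the leaves $w$ at or below $v$.
\end{itemize}

The value is affine in each leaf vector. Replacing each $q(w)$ by $y(w)\in[0,1]^d$ moves it by at most $\sum_w\pi(w)|q(w)-y(w)|$. Moreover,
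\begin{gather}
q(\rt)=m(\rt)-\sum_b\pi(b)\,q(b0)\,q(b1),\label{eqn:lin}\\
\sum_w\pi(w)\,|w|\,|c(w)|=\sum_b\pi(b)\big(|m(b0)|\,|b1|+|m(b1)|\,|b0|\big),\label{eqn:load}
\end{gather}
by telescoping and by exchanging sums, respectively. By (\ref{eqn:lin}), every antichain has mass at most $M$, and $M\le|\rt|+\Omega$. Finally, we have $x\oplus y=(1-y/2)x+(1-x/2)y\ge e^{-y}x+e^{-x}y$. So if every coordinate of every load is at most $C$, then
\begin{equation}\label{eqn:exp}
q(v)\le m(v)\le e^{C}q(v)\quad\text{for all }v.
\end{equation}

\subsection{Generators and Gaps}
A \emph{generator} is the vector of a strategy with at most $2^k$ memory states. There are finitely many generators. They are computable algebraic vectors, because the probability of a regular tree language under a finite branching process is a computable algebraic number~\cite[Corollary~1.3]{nps}. Let $D^N_s\subseteq K_s$ be the convex hull of the values of plans with root type $s$, depth at most $N$, and generators at the leaves.

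\begin{lemma}[Density]\label{lem:dense}
The increasing union $\bigcup_N D^N_s$ is dense in $K_s$.
\end{lemma}
\begin{proof}
A \emph{goal} is an event of the form ``avoid the target sets in $U$ and survive in each survival set in $V$''. It is a decreasing intersection of events of finite depth. Since the strategies form a compact space, its supremum probability is attained. If a goal has probability $1$, it holds surely. Choose $\beta\in(0,1)$ so that each of these finitely many suprema is $1$ or at most $1-\beta$. Choose $0<\theta\le\beta/k$ below all positive probabilities of basic events under memoryless strategies. Consider any strategy from any type, with basic probabilities $p_1,\dots,p_k$. We make two claims.

(i) \emph{Some strategy with $2^k$ memory states surely avoids the target sets with $p_i<\theta$, and surely survives in the survival sets with $p_j>1-\theta$.} This goal $(U,V)$ has probability above $1-\beta$, so it can be met surely. If survival in $B_j$ is sure at a binary node, then it is sure at one of the children, by independence. It therefore suffices to remember the subset of $V$ for which the current node is responsible, and to stay among the pairs of a type and a subset from which sure success is possible.

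(ii) \emph{For each survival set with $p_j>0$, some memoryless strategy survives in $B_j$ with probability at least $\theta$, and surely avoids the target sets with $p_i<\theta p_j$.} Let $Z$ be the set of types from which all these targets can be surely avoided. From any other type, one of them is reached with probability at least $\beta$. So the tree leaves $Z$ with probability less than $k\theta p_j/\beta\le p_j$. Survival thus has positive probability in the subsystem on $Z$. A memoryless strategy minimizes the probability of extinction in this subsystem~\cite{rmdp}, which gives (ii).

Now fix a strategy and $0<\lambda<1/k$. For a node $v$ at depth $N$, let $p_i(v)$ be the basic probabilities for its subtree. From $v$, play the strategy of (ii) for $B_j$ with probability $\lambda p_j(v)$, and that of (i) with the remaining probability. The resulting vector lies in $D^N_s$. The new probabilities satisfy $p_i'(v)\le 2p_i(v)/\theta$ for target sets. For survival sets, $p'_j(v)\ge\lambda\theta p_j(v)$, and $p'_j(v)\ge1-k\lambda$ if $p_j(v)>1-\theta$.

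Couple the old and new trees up to depth $N$. By L\'evy's zero--one law, $1-\prod_v(1-p_i(v))$ tends almost surely to the indicator of $E_{B_i}$. Reaching a target and failing to survive are both settled at a finite depth, so they are eventually shared by the new tree. If the old tree avoids a target set $B_i$, then $\sum_v p_i(v)\to0$, and so $\sum_vp'_i(v)\to0$. If it survives in $B_j$, then for large $N$ either some $p_j(v)$ exceeds $1-\theta$ or $\sum_v p_j(v)$ is arbitrarily large. The new conditional survival probability then has lower limit at least $1-k\lambda$. Hence the two trees disagree on some basic event with probability at most $k^2\lambda+o(1)$. Let $\lambda\to0$.
\end{proof}

Lemma~\ref{lem:dense} gives lower bounds that converge to the value. The difficulty is to know when to stop. Binary types can make many copies of a small vector, so we need to control relative errors.

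For a set $U$ of coordinates, a type $s$ is \emph{$U$-safe} if some $q\in K_s$ has restriction $q_U=0$. It is \emph{safe} if $0\in K_s$. By (\ref{eqn:K}), all successors of a $U$-safe random or binary type are $U$-safe.

\begin{lemma}[Gaps]\label{lem:gap}
One can decide $U$-safety, and compute a rational $\delta\in(0,\frac12]$ such that:
\begin{enumerate}
\item if $s$ is not $U$-safe, then $|q_U|\ge\delta$ for all $q\in K_s$;
\item given $\zeta>0$, one can compute $N$ such that, whenever $q\in K_s$ and $q_j>0$, some $z\in D^N_s$ has $z_j\ge\delta$ and $q_jz_i\le q_i/\delta+\zeta q_j$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be the union of the coordinates in $U$. The probability of $E_B$ lies between $\max_{i\in U}q_i$ and $|q_U|$. Apply Lemma~\ref{lem:dense} to the single coordinate $B$. The infima of this probability form the greatest solution in $[0,1]^n$ of the equations $x_s=\min(g_s,F_s(x))$. Here $g_s$ is the least generator, and $F_s$ is the minimum, average or $\oplus$ over the successors. The infima are thus computable algebraic numbers, which decides $U$-safety.

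Take a rational $\delta_1\in(0,1]$ below all positive infima and all positive coordinates of generators. Let $p$ be the least transition probability, and let $\delta=p^n\delta_1/(2d)$. This gives part~1.

For part~2, fix $U$ and $j$. Let $Y$ consist of the types from which a path of $U$-safe types leads to a type having a generator $g$ with $g_U=0$ and $g_j>0$. For $s\in Y$, follow a shortest such path, and use vectors vanishing on $U$ off the path. This gives $z\in K_s$ with $z_U=0$ and $z_j\ge2\delta$. By Lemma~\ref{lem:dense}, a search finds $N$ such that, for all $U$, $j$ and $s\in Y$, some $z\in D^N_s$ has $|z_U|\le\zeta$ and $z_j\ge\delta$.

For $s\notin Y$, we claim that $\delta_1q_j\le|q_U|$ on $K_s$. This holds for types that are not $U$-safe, and for generators. A $U$-safe type outside $Y$ has no successor in $Y$. By density and induction on plans, it remains to check that $\oplus$ preserves the inequality. Let $x,y$ satisfy it, with $\alpha=|x_U|$ and $\beta=|y_U|$. Then $|(x\oplus y)_U|\ge\max(\alpha,\beta,\alpha+\beta-\alpha\beta)$. This suffices if $\max(\alpha,\beta)\ge\delta_1$. Otherwise,
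\[
(x\oplus y)_j\le(\alpha/\delta_1)\oplus(\beta/\delta_1)\le(\alpha+\beta-\alpha\beta)/\delta_1 .
\]

Given $q$ and $j$, take $U=\{i: q_i<\delta q_j\}$. Then $|q_U|<\delta_1q_j$, so $s\in Y$, and the vector $z$ found above is as required.
\end{proof}

%---------------------------------------------------------------------
\section{Approximate Model Checking}\label{sec:modchk}
We approximate the sets $K_s$ from the inside by polytopes. In this section, $O(\cdot)$ hides computable constants that depend only on the branching system, its basic sets and its coordinates.

\begin{definition}[Stock]
A \emph{stock} $P$ is a family of nonempty polytopes $P_s\subseteq K_s$ with algebraic vertices, such that $0\in P_s$ whenever $s$ is safe. We let $\sigma(P)\in(0,1]$ be a rational lower bound on the norms of its nonzero vertices. For a set $V$ of nodes of a plan, let
\[
\err(V,P)=\sum_{v\in V}\pi(v)\dist\big(q(v),P_{\mathrm{type}(v)}\big).
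\]
\end{definition}

A nearest point $\tilde q\in P_s$ to $q\in K_s$ has $|\tilde q|=O(|q|)$, since either $0\in P_s$ or $|q|\ge\delta$.

We first find a stock that approximates plan values with an error small relative to $W$, treating large and small nodes separately. We then remove the dependence on $W$ by induction on $d$.

\subsection{Large Nodes}
\begin{lemma}[Large nodes]\label{lem:large}
Given a stock $P$ and $\eta,\zeta>0$, one can compute a stock $Q\supseteq P$ such that every plan whose inner nodes have size at least $\eta$ satisfies
\[
\err(\rt,Q)\le\err(\kw{leaves},P)+\zeta W .
\]
\end{lemma}
\begin{proof}
Call an inner binary node \emph{proper} if neither child is a leaf with vector $0$. Plans without proper nodes are described by a finite MDP on the types. In it, one may always stop and collect a vertex of $P_s$. At a binary type, one may move to either successor if the other is safe.

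Let $\kw{Lin}(P)_s$ be the convex hull of the expected payoffs of the memoryless deterministic policies that stop almost surely. These payoffs solve linear systems, and they lie in $K_s$ because they are limits of plan values. For each linear functional, one of these policies is optimal among all policies that stop almost surely: add a constant to make the rewards positive, and use memoryless optimality for reachability. Hence $\kw{Lin}(P)$ contains the value of every plan with leaves in $P$ and no proper node.

Let $P^{(0)}=\kw{Lin}(P)$. To get $P^{(r+1)}$ from $P^{(r)}$, add at each binary type all $z\oplus z'$, for vertices $z,z'$ at its two successors, and apply $\kw{Lin}$. Then $P^{(r)}$ contains the values of all plans with leaves in $P$ and at most $r$ proper nodes on each path.

In the given plan, replace each $q(w)$ by a nearest point $\tilde q(w)$ of $P$, at a cost of at most $\err(\kw{leaves},P)$. Then replace each $\tilde q(w)$, independently, by a random vertex with that mean. This preserves the expected value. Binary nodes with two inner children have total weight at most $\Omega/\eta^2$. The nonzero leaves have expected total weight $O(M/\sigma(P))$. So the total weight $H$ of the proper nodes has expectation $O(W/\eta^2+W/\sigma(P))$.

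For some $i<r$, the proper nodes with exactly $i$ proper nodes strictly above them have weight at most $H/r$. Turn them into leaves carrying arbitrary points of $P$. The value moves by at most $dH/r$, and now lies in $P^{(r)}$. Since distance to a convex set is convex, $Q=P^{(r)}$ works for a computable $r$.
\end{proof}

\subsection{Small Nodes}
Overlaps between small nodes cannot be ignored, because they accumulate.

\begin{example}[Critical branching]\label{ex:crit}
Suppose that a particle may stop with vector $0$, stop with vector $q$, or gamble, which splits it in two or kills it with equal probability. Gambling maps $x$ to $x-x^2/2$. Gamble for $N$ rounds, and then select $q$ with probability $1/N$. The value is asymptotic to $\frac1N\cdot\frac{q}{1+q/2}$. All binary nodes have size $O(1/N)$, yet the direction of the vector has in general changed by a constant. Taking $N$ copies makes this change visible.
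\end{example}

We show that, up to a small error, this is the only nonlinear effect that small nodes can have. For $\tau\ge0$ and $u\ge0$, let
\[
\Phi_\tau(u)=\frac{u}{1+\tau u}.
\]
This map is $1$-Lipschitz, and $\Phi_\tau(\lambda u)=\lambda\Phi_{\lambda\tau}(u)$. Let $\Gamma_s$ be the closed cone generated by $K_s$. Write $s\leadsto t$ if there is a path from $s$ to $t$, possibly empty, whose types are safe except perhaps the last. Then $\Gamma_t\subseteq\Gamma_s$, as we may put $0$ at all nodes off the path.

A \emph{component} is a strongly connected component $X$ of the graph of safe types. A \emph{fork} is a binary type in $X$ with both successors in $X$. A choice type of $X$ has one \emph{rule} for each successor in $X$, and every other type of $X$ has a single rule. Let $n_r(t)$ be the expected number of children of type $t$ under rule $r$.

\begin{definition}[Expansive component]
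A component $X$ is \emph{bounded} if there are numbers $h_s\ge0$ such that, for every rule $r$ of every $s\in X$,
\[
h_s\ge\sum_{t\in X}n_r(t)h_t+[s\text{ is a fork}].
\]
Otherwise, $X$ and its types are \emph{expansive}.
\end{definition}

This is decidable by linear programming. If $X$ is bounded and a plan has root type $s\in X$, then the inner forks reached through $X$ alone have total weight at most $h_s$, by induction on the plan.

\begin{lemma}[Invariance]\label{lem:inv}
If $s$ is expansive, then $\Phi_\tau(\Gamma_s)\subseteq\Gamma_s$ for all $\tau\ge0$.
\end{lemma}
\begin{proof}
All types of a component $X$ have the same cone, so it suffices to treat one of them. A \emph{flow} assigns weights $x_r\ge0$ to the rules so that, for all $t\in X$,
\[
\mathit{out}(t):=\sum_{r\text{ of }t}x_r\ \le\ \mathit{in}(t):=\sum_r x_rn_r(t).
\]
Strict inequality is a \emph{surplus}. By Farkas' lemma, some flow is positive on a fork. We claim that we can choose it so that its positive rules belong to a set $Y\subseteq X$, connect $Y$ strongly, and have no children in $X\setminus Y$.

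Suppose that some flow has a surplus at $t$. Adding a small weight to every rule of $t$ keeps this surplus, and creates one at each successor in $X$. Repeating this makes all rules positive, and we take $Y=X$.

Now suppose that no flow has a surplus, and take a flow positive on a fork. For $t$ with $\mathit{out}(t)>0$, let $Y_t$ be the set of types that reach $t$ by positive rules. The restriction to the rules of $Y_t$ is again a flow. It has no surplus, so its positive rules have no children in $X\setminus Y_t$. Hence reachability by positive rules is symmetric. The restriction to $Y=Y_t$, for the fork $t$, proves the claim.

Define a branching process on $Y$. A particle of type $t$ uses rule $r$ with probability $x_r/\mathit{in}(t)$, and otherwise dies. Children outside $X$, which are safe, are discarded. The mean matrix is irreducible and has the positive left fixed vector $\mathit{in}$, so its spectral radius is $1$.

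Start at a fork $s\in Y$, stop each branch at its first return to $s$, and let $\xi$ be the number of returns. Deleting $s$ from the mean matrix makes its spectral radius less than $1$. So the stopped tree is almost surely finite, and $\xi$ has finite variance. The positive right eigenvector gives $\mathbb{E}\xi=1$. Both children of $s$ can return, so $\gamma=\mathbb{E}\binom{\xi}{2}>0$.

Put $q\in K_s$ at each return, and $0$ at dead and discarded particles. Since the sets in (\ref{eqn:K}) are closed and convex, we get $F(q)\in K_s$, where
\[
F(x)=\mathbb{E}\big[1-(1-x)^\xi\big]=x-\gamma x^2+o(x^2).
\]
For scalar $x>0$ we have $0<F(x)\le x$, and $1/F(x)-1/x\to\gamma$ as $x\to0$. Therefore the iterates of $F$ satisfy $N\,F^{\lfloor N\tau/\gamma\rfloor}(q/N)\to\Phi_\tau(q)$. As $q/N\in K_s$, we obtain $\Phi_\tau(q)\in\Gamma_s$. Scaling and continuity extend this to all of $\Gamma_s$.
\end{proof}

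Consider a binary node $b$ with $\omega(b)>0$. Write $x=q(b0)$, $y=q(b1)$, $z=x+y$ and $\kappa(b)=\omega(b)/|z|$. A hat denotes normalization, as in $\hat z=z/|z|$. We call $b$ \emph{regular} if its type is expansive. The \emph{defect} of a regular node is
\[
\df(b)=\big|xy-\omega(b)\hat z^2\big|,
\]
and all other binary nodes have $\df(b)=\omega(b)$. The defect bounds the part of the term $xy$ that the maps $\Phi_\tau$ do not account for.

From now on, $\Delta$ is a rational with $0<\Delta\le\min(\delta/2,1/10)$.

\begin{lemma}[Small nodes]\label{lem:small}
Given a stock $P$, $\Delta$ and $\zeta>0$, one can compute a stock $Q\supseteq P$ and $\eta\in(0,\Delta/2]$ with the following property. If a plan has $|\rt|<\eta$, and its inner nodes $v$ have $|v|<\Delta$ and $|c(v)|<\Delta$, then
\[
\err(\rt,Q)\le\err(\kw{leaves},P)+\zeta M+\sum_b\pi(b)\big(\df(b)+5\Delta\,\omega(b)\big).
\]
\end{lemma}
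\begin{proof}
Let $\Gamma_t(P)\subseteq\Gamma_t$ be the convex cone generated by all $P_{t'}$ with $t\leadsto t'$. Let $Z_s$ be the set of vectors $\Phi_\tau(u)$ such that $s\leadsto t$, $u\in\Gamma_t(P)$, $|u|=1$, and either $\tau=0$ or $t$ is expansive. By Lemma~\ref{lem:inv}, $Z_s$ is a bounded semialgebraic subset of $\Gamma_s$.

By Lemma~\ref{lem:dense} and Dini's theorem, the distance to $\cone(D^N_s)$ tends to zero uniformly on bounded subsets of $\Gamma_s$. So, for a given $\zeta'>0$, we can search for $N$ such that every $Z_s$ lies within $\zeta'$ of $\cone(D^N_s)$. Let $Q_s=\conv(P_s\cup D^N_s)$ and $\eta=\min(\sigma(Q),\Delta)/2$.

Consider a plan as in the statement, with root type $s$. Its root and inner nodes are safe. The children of a binary node are no larger than the node, so all loads have norm less than $2\Delta$. For regular $b$, set
\[
\lambda_b=\kappa(b)/(2\Delta),\qquad\tau_b=2\Delta/|z|,
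\]
and set $\lambda_b=\tau_b=0$ otherwise. Since $\kappa(b)\le\min(|b0|,|b1|)$, the $\lambda_b$ sum to at most $1$ along every path. Thus all coefficients are nonnegative in
\begin{equation}\label{eqn:G}
G=\sum_w\pi(w)\Big(1-\sum_{b\text{ above }w}\lambda_b\Big)q(w)+\sum_b\pi(b)\lambda_b\Phi_{\tau_b}(m(b)).
\end{equation}
Rearranging gives
\[
G=m(\rt)-\sum_{b\text{ regular}}\pi(b)\,\frac{\omega(b)}{|z|^2}\cdot\frac{m(b)^2}{1+\tau_bm(b)} .
\]
By (\ref{eqn:exp}), $z\le m(b)\le e^{2\Delta}z$. So the last fraction lies between $(1-5\Delta)z^2$ and $(1+5\Delta)z^2$. Comparison with (\ref{eqn:lin}) yields
\[
|G-q(\rt)|\le\sum_b\pi(b)\big(\df(b)+5\Delta\,\omega(b)\big).
\]

In (\ref{eqn:G}), replace each $q(w)$ by a nearest point $\tilde q(w)$ of $P$. Do so also inside $m(b)$, but keep $\lambda_b$ and $\tau_b$. Since $\Phi_\tau$ is $1$-Lipschitz, $G$ moves by at most $\err(\kw{leaves},P)$. The result is a nonnegative combination of vectors of $Z_s$, with coefficients summing to $\sum_w\pi(w)|\tilde q(w)|=O(M)$. For a suitable $\zeta'$, it is therefore within $\zeta M$ of $\cone(Q_s)$.

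This proves the bound for the distance to $\cone(Q_s)$. A nearest point of that cone to $q(\rt)$ has norm at most $2|\rt|\le\sigma(Q)$. Since $0\in Q_s$, such a point lies in $Q_s$.
\end{proof}

\subsection{Compression}
We now bound the total defect, and the number of alternations between large and small nodes. A \emph{segment} of a plan is a subplan that starts at an inner node and is cut off at an antichain strictly below it. Masses are measured in the whole plan.

\begin{lemma}[Upcrossings]\label{lem:up}
Consider segments with disjoint sets of inner nodes, whose roots have size at most $\alpha/2$. Let $M_<$ be the total mass of their leaves of size less than $\alpha$. Then their roots have total mass at most $2M_<+O(W/\alpha)$.
\end{lemma}
\begin{proof}
Define the gain of an inner node $v$ as $\sum_u\pi(u)|u|^2-\pi(v)|v|^2$, over its children $u$, plus $2\pi(v)\omega(v)$ if $v$ is binary. Gains are nonnegative, by convexity and by $|b|\le|b0|+|b1|$. They sum to at most $dM+2\Omega$.

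Suppose that a segment has root mass $\rho$, and that its leaves of size less than $\alpha$ have mass $\rho_<$. Its other leaves have mass at least $\rho-\rho_<$. So the gains of its inner nodes sum to at least $\alpha(\rho-\rho_<)-\alpha\rho/2$. Sum over the segments.
\end{proof}

\begin{lemma}[Total defect]\label{lem:defect}
In every plan, $\sum_{b:\,|b|<\Delta}\pi(b)\df(b)=O(\sqrt\Delta\,W)$.
\end{lemma}
\begin{proof}
\emph{Regular nodes.} Let $\Psi(u)=|u^2|/|u|$ for $u\ge0$, with $\Psi(0)=0$. This function is convex, lies between $0$ and $|u|$, and has partial derivatives at least $-1$. At a binary node with $\omega(b)>0$,
\[
\Psi(x)+\Psi(y)-\Psi(z)=\kappa(b)\,|(\hat x-\hat y)^2|,\qquad\Psi(x\oplus y)\le\Psi(z)+\omega(b).
\]
Telescoping $\pi(v)\Psi(q(v))$ over the plan gives $\sum_b\pi(b)\kappa(b)|(\hat x-\hat y)^2|\le W$.

Each $\hat z_j$ lies between $\hat x_j$ and $\hat y_j$, so $|\hat x\hat y-\hat z^2|\le|\hat x-\hat y|$. If $|b|<\Delta$, then $\omega(b)\le2\Delta\kappa(b)$. Using $|r|\le\sqrt\Delta+r^2/\sqrt\Delta$ in each coordinate, we get, for regular $b$,
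\[
\df(b)\le d\sqrt\Delta\,\omega(b)+2\sqrt\Delta\,\kappa(b)\,|(\hat x-\hat y)^2| .
\]
These nodes thus contribute $O(\sqrt\Delta\,W)$.

\emph{Other nodes.} Start a segment at each topmost inner node of size less than $\Delta$. End it at the first nodes that are leaves or are not safe, and repeat below. Call these segments \emph{episodes}. Every inner node of size less than $\Delta$ is an inner node of an episode. An episode leaf of size less than $\delta$ is safe, so it is a leaf of the plan. By Lemma~\ref{lem:up} with $\alpha=\delta$, the episode roots have mass $O(W)$. Let $M_E$ be the mass of the leaves of an episode $E$. Then $\sum_EM_E=O(W)$, by (\ref{eqn:lin}).

If $b$ is not a fork and $|b|<\Delta$, then $b$ has a child $u$ in another component, and $\omega(b)\le\Delta|u|$. Within $E$, these children form at most $n$ antichains. So such nodes contribute at most $n\Delta M_E$.

Finally, consider the inner forks of $E$ in a bounded component $X$. A path in $E$ between two of them stays in $X$. The topmost ones of size at least $r$ have weight at most $M_E/r$. Hence all those of size at least $r$ have weight at most $hM_E/r$, where $h=\max_s h_s$. As $\omega(b)\le|b|^2$, those of size less than $\Delta$ contribute at most
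\[
\int_0^\Delta 2r\cdot\frac{hM_E}{r}\,dr=2h\Delta M_E .
\]
Summing over components and episodes gives $O(\Delta W)$.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Given a stock $P$ and $\epsilon>0$, one can compute a stock $Q$ such that $\err(\rt,Q)\le\epsilon W$ for every plan with leaves in $P$.
\end{lemma}
\begin{proof}
Fix parameters $\Delta$, $R$ and $\zeta$, and let $P^R=P$. For $r=R,\dots,1$, apply Lemma~\ref{lem:small} to $P^r$ to get $Q^r$ and $\eta_r$. Then apply Lemma~\ref{lem:large} to $Q^r$ and $\eta_r$ to get $P^{r-1}$. Let $Q=P^0$.

Given a plan, let $V_0=\{\rt\}$. Let $V'_r$ consist of the first nodes at or below $V_{r-1}$ that are leaves or have size less than $\eta_r$. Let $V_r$ consist of the first nodes $v$ at or below each $u\in V'_r$ that are leaves, or have $|v|\ge\Delta$, or have $|c(v)-c(u)|\ge\Delta$. The two lemmas give
\begin{align*}
\err(V_{r-1},P^{r-1})&\le\err(V'_r,Q^r)+\zeta W,\\
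\err(V'_r,Q^r)&\le\err(V_r,P^r)+\zeta W+\sum_b\pi(b)\big(\df(b)+5\Delta\,\omega(b)\big),
\end{align*}
where $b$ ranges over the segments from $V'_r$ to $V_r$.

Apply Lemma~\ref{lem:up} with $\alpha=\Delta$ to these segments, for all $r$ together. A segment leaf of size less than $\Delta$ is either a leaf of the plan, or has a load of norm at least $\Delta$ within its segment. By (\ref{eqn:load}) and (\ref{eqn:exp}) for each segment, leaves of the second kind have total mass at most $2e^{2\Delta}\Omega/\Delta$. So the segment roots, which are the inner nodes in the sets $V'_r$, have total mass $O(W/\Delta)$.

For some $r$, the inner nodes in $V'_r$ therefore have mass $O(W/(R\Delta))$. They are safe, and the leaves of the plan lie in $P$. Hence this mass bounds $\err(V'_r,Q^r)$. Adding the inequalities up to that point and using Lemma~\ref{lem:defect}, we get
\[
\err(\rt,Q)=O\Big(\sqrt\Delta+\frac1{R\Delta}+R\zeta\Big)W .
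\]
Choose $\Delta$, then $R$, then $\zeta$.
\end{proof}

\subsection{Saturation and Correctness}
The quantity $W$ can be much larger than the value of the plan, but only when some load is large. Under a large load, a coordinate needs only a crude lower bound.

\begin{lemma}[Saturation]\label{lem:sat}
Let $0<\vartheta,\epsilon\le\frac12$ and $C=4/(\vartheta\epsilon)$. Fix one coordinate of a plan, and omit its index. Suppose that each leaf gets a new value $y(w)\in[0,1]$ such that either $|y(w)-q(w)|\le\epsilon q(w)$, or else $c(w)\ge C$ and $y(w)\ge\vartheta q(w)$. Then $|y(\rt)-q(\rt)|\le2\epsilon\,q(\rt)$.
\end{lemma}
\begin{proof}
Loads always refer to $q$. We prove two bounds by induction from the leaves. In both, the cases of leaves, choice nodes and random nodes are immediate. At a binary node $v$ whose children have $q$-values $\alpha$ and $\beta$, we use
\begin{equation}\label{eqn:scale}
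g\alpha\oplus g\beta=g\,q(v)+g(1-g)\alpha\beta .
\end{equation}

First, $y(v)\ge g\,q(v)$ for $g=\max(\vartheta,1-\epsilon-c(v)/C)$. The children have new values at least $g\alpha-\alpha\beta/C$ and $g\beta-\alpha\beta/C$. So $y(v)\ge(g\alpha\oplus g\beta)-2\alpha\beta/C$. This suffices by (\ref{eqn:scale}), since $g(1-g)\ge\vartheta\epsilon\ge2/C$.

Second, if $r=C-c(v)>0$, then $y(v)\le g\,q(v)$ for $g=1+\epsilon+4/r$. We may assume $g\,q(v)<1$, so that $\alpha,\beta<r/4$. The first child then has new value at most
\[
\Big(1+\epsilon+\frac4{r-\beta}\Big)\alpha\le g\alpha+\frac{16\alpha\beta}{3r^2},
\]
and symmetrically for the second. So $y(v)\le(g\alpha\oplus g\beta)+32\alpha\beta/(3r^2)$. This suffices by (\ref{eqn:scale}), since $g(g-1)\ge16/r^2$.

At the root, $c=0$, and the two bounds give the claim.
\end{proof}

\begin{theorem}[Relative approximation]\label{thm:stock}
Given a branching system with basic sets and coordinates, and a rational $\epsilon>0$, one can compute a stock $Q$ such that $\dist(q,Q_s)\le\epsilon|q|$ for all $s$ and all $q\in K_s$.
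\end{theorem}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. We assume $\epsilon\le\frac12$ and obtain the bound $4\epsilon|q|$. Let $\vartheta=\epsilon\delta^2$ and $C=4/(\vartheta\epsilon)$. Choose a rational $\zeta>0$ with $3d\zeta e^{C+1}\le\epsilon$.

\emph{Step 1: giving up one coordinate.} We construct a stock $P$ containing the generators, and a number $\Lambda\ge1$, with the following property. For all $q\in K_s$ and all $j$, some $y\in P_s$ has
\begin{equation}\label{eqn:y}
y_j\ge\vartheta q_j,\qquad|y_i-q_i|\le\epsilon q_i+3\zeta|q|\ \ (i\ne j),\qquad|y|\le\Lambda|q| .
\end{equation}
For each $j$, induction gives a stock of precision $\zeta$ for the coordinates other than $j$. Take a rational $\sigma\in(0,\delta]$ below the norms of all their nonzero vertices. Lift each vertex to a vector of $K_s$. A zero vertex at a safe type is lifted to $0$. For every other vertex, search the sets $D^N_s$ for an algebraic vector whose projection is within $\zeta\sigma/2$ of it.

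Given $q$ and $j$, write a nearest point to the projection of $q$ as a convex combination of vertices. Let $\bar y$ be the same combination of their lifts. The lifts found by search have total coefficient at most $2|q|/\sigma$. Indeed, if $s$ is safe, they come from nonzero vertices, and the nearest point has norm at most $2|q|$. If $s$ is not safe, then $|q|\ge\delta\ge\sigma$. Hence $|\bar y|\le2d|q|/\sigma$, and $\bar y$ is within $2\zeta|q|$ of $q$ outside coordinate $j$.

Take $z$ from part~2 of Lemma~\ref{lem:gap}, and let $y=(1-\epsilon\delta q_j)\bar y+\epsilon\delta q_jz$. If $q_j=0$, let $y=\bar y$. Then (\ref{eqn:y}) holds with $\Lambda=3d/\sigma$. We let $P$ be spanned by the lifts, the sets $D^N_s$ of Lemma~\ref{lem:gap}, and $0$ at the safe types.

\emph{Step 2: cutting at large loads.} By Lemma~\ref{lem:dense} and convexity, it suffices to treat the value $q$ of a plan with generators at the leaves. Cut the plan at the first nodes $w$ with $c_j(w)\ge C$ for some $j$, keeping their vectors $q(w)$. All coordinates of all loads are now at most $C+1$. So $M\le e^{C+1}|q|$, by (\ref{eqn:exp}). At each cut node, replace $q(w)$ by the vector $y(w)$ of (\ref{eqn:y}) for such a $j$. Keep the other leaves. The new plan has leaves in $P$.

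In every coordinate, moving each $y(w)$ by at most $3\zeta|w|$ meets the hypothesis of Lemma~\ref{lem:sat}. Therefore
\[
|y(\rt)-q|\le2\epsilon|q|+3d\zeta M\le3\epsilon|q| .
\]

\emph{Step 3: compression.} Every node has $|y(v)|\le\Lambda|m(v)|$, where $m$ refers to the old vectors. So the leaves of the new plan have mass at most $\Lambda M$. By (\ref{eqn:exp}) and (\ref{eqn:load}), its total overlap is at most
\[
\Lambda^2e^{C+1}\sum_b\pi(b)\,|m(b0)|\,|b1|\le\Lambda^2e^{C+1}d(C+1)M .
\]
Thus the new plan has $W\le\Lambda'|q|$, for a computable $\Lambda'$ that does not depend on the plan. Apply Lemma~\ref{lem:compress} to $P$ and $\epsilon/\Lambda'$. The resulting stock is within $\epsilon|q|$ of $y(\rt)$, and so within $4\epsilon|q|$ of $q$.
\end{proof}

\begin{theorem}[Approximate model checking]\label{thm:main}
Given a finite PLTS $L$, a state $s_0$, a pure combination $\psi$ and a rational $\epsilon>0$, one can compute $\kw{Pr}_{L,s_0}(\psi)$ within $\epsilon$, together with an $\epsilon$-optimal finite-memory scheduler.
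\end{theorem}
\begin{proof}
Take $s$ and $f$ from Lemma~\ref{lem:nf}. Theorem~\ref{thm:stock} gives a polytope $Q_s\subseteq K_s$ within any desired distance of $K_s$. Maximizing $f$ over its vertices approximates the value. For the scheduler, compute an upper bound within $\epsilon/2$ of the value. Then enumerate the plans with generators at the leaves, until one comes within $\epsilon$ of this bound. The search ends by Lemma~\ref{lem:dense}, and the plan describes a finite-memory scheduler.
\end{proof}

%---------------------------------------------------------------------
\section{Conjunctions of Separable Formulae}\label{sec:hard}
We now allow both connectives under a fixed point. For $i=1,2$, let
\[
\chi_i=\mu X.\,A_i\lor\diam{a}X\lor\diam{b}X\lor(\diam{c}X\land\diam{r}X).
\]
This has the shape of the termination formula for $1$-exit RMDPs in~\cite{xpl}. Each action occurs once, so $\chi_1$ and $\kw{neg}(\chi_2)$ are separable.

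We reduce from conjunctive grammars over a single letter $\mathtt{1}$. In binary normal form, their rules are $Y\to\mathtt{1}$ and $Y\to Y_1Z_1\,\&\cdots\&\,Y_lZ_l$. The second rule derives a word if every $Y_iZ_i$ derives it. Je\.z and Okhotin~\cite{jez} proved that emptiness is undecidable for conjunctive grammars over one letter. Membership of the empty word is decidable, and a grammar that does not generate it can be effectively put in binary normal form~\cite{okhotin}. We may assume that every nonterminal has a rule, by adding $Y\to YY$ if it has none.

\begin{theorem}[Inapproximability]\label{thm:hard}
Let $\psi=\chi_1\land\kw{neg}(\chi_2)$. Given a finite PLTS $L$ and a state $s$, it is undecidable whether $\kw{Pr}_{L,s}(\psi)\ge0.96$ or $\kw{Pr}_{L,s}(\psi)\le0.91$, under the promise that one of the two holds.
\end{theorem}
\begin{proof}
The \emph{profile} of a scheduler at a state is the pair $(x,y)$ of the probabilities of $\chi_1$ and $\chi_2$. We build states as follows.
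\begin{itemize}
\item $S\mid T$ is a nondeterministic choice on action $a$, and $pS+(1-p)T$ is a probabilistic one.
\item $S\cdot T$ has a $c$-transition to $S$ and an $r$-transition to $T$. It multiplies profiles.
\item $S\parallel T$ has an $a$-transition to $S$ and a $b$-transition to $T$. It combines profiles by $\oplus$. We write $S^{\parallel i}$ for $i$ copies.
\item $\kw{coin}(x,y)$ moves on $a$ to a terminal state, where $A_1$ and $A_2$ hold independently with probabilities $x$ and $y$. No other states satisfy a proposition.
\end{itemize}
For a probabilistic choice between profiles $(x_1,y_1)$ and $(x_2,y_2)$,
\begin{equation}\label{eqn:var}
y-x^2=p(y_1-x_1^2)+(1-p)(y_2-x_2^2)+p(1-p)(x_1-x_2)^2 .
\end{equation}

\emph{The grammar.} Let $l\ge2$ bound the number of conjuncts in a rule. Let $\rho=1/l$ and $\ell=\kw{coin}(\rho,\rho^2)$. A nonterminal becomes a nondeterministic choice among its rules. The rule $Y\to\mathtt{1}$ becomes $\ell$. Any other rule becomes a uniform probabilistic choice among the states $Y_i\cdot Z_i$. Let $J$ be the number of occurrences of $\ell$ in the outcome, with $J=\infty$ if the outcome is infinite. The profile is $(\mathbb{E}\rho^J,\mathbb{E}\rho^{2J})$.

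A scheduler can ensure $J=i<\infty$ from $Y$ exactly when $Y$ derives $\mathtt{1}^i$. This follows by induction on $i$, because a sum of two independent variables is a finite constant only if both are.

Let $S$ be the start symbol. If the language is nonempty, $S$ has a profile $(\rho^i,\rho^{2i})$. If it is empty, then every profile of $S$ satisfies
\begin{equation}\label{eqn:slack}
y\ge x^2+x^4/4 .
\end{equation}
This is clear if $J=\infty$ surely. Otherwise, let $i$ be the least possible value of $J$, so that $x\le\rho^i$. An outcome with $J=i$ selects $i-1$ conjuncts. Some outcome has $J>i$, and an initial part of it with $i$ selections already forces this. So the events $J=i$ and $J>i$ each have probability at least $\rho^i$. The variance of $\rho^J$ is then at least $\rho^{2i}(\rho^i-\rho^{i+1})^2\ge x^4/4$.

\emph{The system.} With $\beta=\rho^2/16$, define
\begin{align*}
\kw{Free}&=\ell\mid(\ell\cdot\kw{Free}),\\
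\kw{Bonus}&=\kw{coin}(1,\tfrac{63}{64})\mid\big(\beta(\ell\cdot\kw{Bonus})+(1-\beta)\kw{Free}\big),\\
\kw{Test}&=\tfrac12S+\tfrac12\kw{Bonus},\\
\kw{Power}&=\kw{Test}\mid(\kw{Test}\cdot\kw{Power}),\\
\kw{Amp}&=\kw{Power}\mid\big(\kw{coin}(\tfrac12,1)\cdot\kw{Amp}\big)^{\parallel4},
\end{align*}
and let $s=\kw{Amp}^{\parallel8}$. All profiles of $\kw{Free}$ have $y=x^2$.

\emph{Empty language.} We prove closed inequalities that hold at $(0,0)$. Since $\chi_1$ and $\chi_2$ are least fixed points, induction on finite unfoldings of the definitions suffices.

At $\kw{Bonus}$, we have $y\ge x^2-x^4/64$. This holds for the coin. In the other branch, $\ell\cdot\kw{Bonus}$ has $x_1\le\rho$ and $y_1-x_1^2\ge-x_1^4/(64\rho^2)$. If $x_2\ge x_1/2$, then $x\ge x_1/2$, and the first term of (\ref{eqn:var}) is at least $-x^4/64$. Otherwise, the last term is at least $\beta(1-\beta)x_1^2/4$, while the first is at least $-\beta x_1^2/64$.

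At $\kw{Test}$, (\ref{eqn:var}) and (\ref{eqn:slack}) give
\[
y-x^2\ge x_1^4/8-x_2^4/128+(x_1-x_2)^2/4\ge0,
\]
by the cases $x_1\ge x_2/2$ and $x_1<x_2/2$. Products preserve $y\ge x^2$, so this holds at $\kw{Power}$.

At $\kw{Amp}$, we have $1-y\le e^{-x^2}$. For the first branch, this follows from $y\ge x^2$. For the second, $x\le\frac12\sum_{i=1}^4x_i$ gives $x^2\le\sum_ix_i^2$, and $1-y=\prod_i(1-y_i)$. In the same way, $1-y\le e^{-x^2/8}$ at $s$. The probability of $\psi$ is thus at most $\min(x,e^{-x^2/8})\le0.91$.

\emph{Nonempty language.} Let $S$ derive $\mathtt{1}^i$. By induction on $i$, $\kw{Bonus}$ has the profile $(\rho^i,\rho^{2i}(1-\beta^i/64))$. So $\kw{Test}$ has a profile with $y<x^2$. For each $\xi>0$, $\kw{Power}$ then has one with $x_0>0$ and $y_0\le\xi x_0^2$.

One round of $\kw{Amp}$ with four equal profiles gives $y'\le4y$ and $x'=1-(1-x/2)^4\ge2x/(1+2x)$. The latter says that $1/x'\le1/(2x)+1$. Take $j$ rounds, where $1\le2^jx_0<2$. Then $x\ge\frac13$ and $y\le4\xi$. At $s$, the probability of $\psi$ is at least $1-(2/3)^8-32\xi$, which exceeds $0.96$ for small $\xi$.
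\end{proof}

%---------------------------------------------------------------------
\section{Applications to Branching MDPs}\label{sec:appl}
An ordered Branching MDP (OBMDP)~\cite{obmdp} is a probabilistic context-free grammar with a controller. The controller chooses at each node, possibly at random, knowing the ancestors of that node and their positions. A reachability objective asks that a given nonterminal occur in the tree. Extinction asks that the tree be finite.

\begin{corollary}[Multiple objectives]\label{cor:obmdp}
Given an OBMDP and Boolean combinations $F_1,\dots,F_l$ of reachability and extinction objectives, one can approximate the following to any precision:
\begin{enumerate}
\item the supremum and the infimum probability of each $F_i$;
\item in Hausdorff distance, the closed convex hull of the achievable vectors $(\Pr F_1,\dots,\Pr F_l)$.
\end{enumerate}
\end{corollary}
\begin{proof}
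The simple normal form of~\cite{obmdp} is a branching system, once empty leaves are replaced by self-loops. Record the targets seen on the current path in the type. Reachability is then given by target sets, and non-extinction by a survival set. A randomized strategy is a mixture of deterministic ones, so its vector lies in $K_s$. By inclusion--exclusion, the hull in part~2 is an affine image of $K_s$. Apply Theorem~\ref{thm:stock}. Part~1 follows.
\end{proof}

The XPL encoding~\cite{xpl} of the tree logic PTTL~\cite{bpmc} maps each of $\kw{AX}$, $\kw{EX}$, $\kw{AU}$, $\kw{EU}$, $\kw{AR}$ and $\kw{ER}$, with propositional arguments, to a pure formula. PTTL allows one such operator under a probabilistic quantifier. By Theorem~\ref{thm:main}, the value remains approximable for any Boolean combination of them.

%---------------------------------------------------------------------
\section{Discussion and Future Work}\label{sec:concl}
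Without a scheduler, entanglement is no obstacle to computability: Niwi\'nski, Parys and Skrzypczak~\cite{nps} compute the probability of every regular tree language. With a scheduler, Przyby{\l}ko and Skrzypczak~\cite{branching} show that threshold problems for regular objectives are undecidable, and Etessami and Yannakakis~\cite{rmdp} show that termination of multi-exit RMDPs is inapproximable. Theorem~\ref{thm:hard} obtains inapproximability from one conjunction of two separable formulae.

For a single extinction or reachability objective, Etessami, Stewart and Yannakakis~\cite{pps,bmdp} approximate values of Branching MDPs in polynomial time. For finite MDPs, multiple objectives reduce to linear programming~\cite{multi}, and our operator $\kw{Lin}$ rests on the same polyhedral structure. The closest work is that of Etessami and Martinov~\cite{obmdp}, who decide whether several targets can all be reached almost surely or limit surely. To our knowledge, Corollary~\ref{cor:obmdp} is the first approximation algorithm for several objectives in their model.

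Several of our tools have classical origins. The iteration in Lemma~\ref{lem:inv} is the computation behind the Kolmogorov and Yaglom theorems on critical branching processes~\cite{athreya}. Lemma~\ref{lem:up} adapts the martingale upcrossing argument. Alternating linear closure with one layer of branching resembles the analysis of Newton's method through derivation trees~\cite{newton}. Amplifying a small advantage by powering and repetition follows Freivalds, and Condon and Lipton~\cite{condon}.

Several questions remain. Our algorithm contains searches whose termination we prove by compactness, so it gives no useful complexity bound. It decides a comparison with a threshold only when the value differs from that threshold. Corollary~\ref{cor:obmdp} describes the convex hull of the tradeoffs, which corresponds to an initial random draw shared by all branches. Without such a draw, the achievable set need not be convex, and we do not approximate it. Finally, we excluded disjunctive formulae that nest $\mu$ and $\nu$. Extending Lemma~\ref{lem:dense} to them is the natural next step.

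\end{document}
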